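\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\BD}{\mathsf{BD}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\SigP}[1]{\Sigma^{\mathsf{P}}_{#1}}
\newcommand{\PiP}[1]{\Pi^{\mathsf{P}}_{#1}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\LBD}{\mathcal{L}_{\BD}}
\newcommand{\Lcirc}{\mathcal{L}_\circ}
\newcommand{\Ltri}{\mathcal{L}_\triangle}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\true}{\mathbf{T}}
\newcommand{\both}{\mathbf{B}}
\newcommand{\neither}{\mathbf{N}}
\newcommand{\false}{\mathbf{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

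\title{Solution Existence in Belnap--Dunn Abduction:\\ A Direct Proof of $\SigP{2}$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bienvenu, Inoue, and Kozhemiachenko introduced abduction in two expansions, $\BD_\circ$ and $\BD_\triangle$, of Belnap--Dunn logic. We give a short proof of their central theorem: given a theory, an observation, and a finite set of hypotheses, it is $\SigP{2}$-complete to decide whether a solution exists, and likewise whether a proper solution exists. One reduction from quantified Boolean formulas covers both logics and both kinds of solution. It renames the literals of the input and writes down three fixed clauses per variable, and it uses no result on classical abduction. It also repairs an error in the original hardness argument. The same construction gives the known lower bounds for solution recognition and for relevance and necessity of hypotheses.
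\end{abstract}

\section{Introduction}

In logic-based abduction, one is given a theory $\Gamma$ and an observation $\chi$ that does not follow from it. The aim is to find a \emph{solution}: a conjunction $\tau$ of permitted hypotheses that is consistent with $\Gamma$ and satisfies $\Gamma,\tau\models\chi$. The solution is \emph{proper} if it does not entail $\chi$ on its own. In classical propositional logic ($\CPL$), solution existence is $\SigP{2}$-complete \citep{EG}.

\paragraph{Abduction in Belnap--Dunn Logic}
To reason from contradictory theories, \citet{BIK} replace $\CPL$ with the four-valued logic $\BD$ of \citet{Dunn} and \citet{Belnap}. Here a statement may be only true ($\true$), only false ($\false$), both ($\both$), or neither ($\neither$). Hypotheses may use one extra connective: either $\circ p$, which says that $p$ has a classical value, or $\triangle p$, which says that $p$ is at least true. Their Theorem~13 states that in both languages, the existence of solutions and of proper solutions is $\SigP{2}$-complete.

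They derive the upper bound from a series of results on term entailment and solution recognition. For the lower bound, they compose the reduction of Eiter and Gottlob with an embedding of $\CPL$ into $\BD$. That embedding preserves entailment, but it does not preserve inconsistency. As we explain in Section~\ref{ssec:comparison}, the resulting instances have solutions even when the classical ones do not.

\paragraph{Abduction with Monotone Formulas}
The closest other argument that we know is due to \citet[Proposition~4.12]{CST}. They prove that \emph{classical} abduction is $\SigP{2}$-hard for monotone theories and observations. Like them, we use the standard device of replacing negative literals with new variables. Like Eiter and Gottlob, we have one hypothesis for each literal over the existential variables. Both Creignou et al.\ and Bienvenu et al.\ add disjuncts to the observation to deal with models in which a literal and its complement hold together. We instead make such models harmless by monotonicity. This is the familiar reason why the logic of paradox has all the classical tautologies \citep{Priest}.

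Our only gadget is the theory in Example~1 of \citet{BIK}, which they adapted from \citet{Rodrigues} as a motivating scenario.

\begin{example}\label{ex:gadget}
Let $\Gamma=\{a\vee b,\neg a,\neg b\}$. In a model of $\Gamma$, the pair $(a,b)$ takes the values $(\both,\false)$, $(\false,\both)$, or $(\both,\both)$. The hypothesis $\circ b$ selects the first model and $\circ a$ selects the second, while the two together are inconsistent with $\Gamma$. The hypotheses $\neg\triangle b$ and $\neg\triangle a$ have the same effect. Thus, if these hypotheses are permitted, $\Gamma$ acts as an existential quantifier. If they are not, the observation has to hold in all three models. For an observation built with $\wedge$ and $\vee$, the third model adds no requirement, so $\Gamma$ acts as a universal quantifier.
\end{example}

\paragraph{Contributions}
We prove the solution existence theorem in full by taking one copy of Example~\ref{ex:gadget} for each variable of a quantified Boolean formula. The proof has one lemma. The only result that it cites is the $\SigP{2}$-completeness of deciding the truth of $\exists\forall$-formulas. Since the original lower bounds for relevance and necessity are built on the faulty instances, we also rederive the rest of the complexity classification for $\BD$ abduction.

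\paragraph{Plan of the Paper}
Sections~\ref{sec:BD} and~\ref{sec:abduction} recall the definitions. Section~\ref{sec:existence} proves the main theorem and compares the proof with earlier ones. Section~\ref{sec:other} treats the remaining reasoning tasks, with one proof deferred to the appendix; the main theorem does not depend on this material. Section~\ref{sec:discussion} concludes.

\section{$\BD$ and its Expansions}\label{sec:BD}

It is convenient to view the four values as sets: $\true=\{t\}$, $\false=\{f\}$, $\both=\{t,f\}$, and $\neither=\varnothing$.

\begin{definition}
The language $\LBD$ is built from propositional variables with $\neg$, $\wedge$, and $\vee$. The languages $\Lcirc$ and $\Ltri$ of $\BD_\circ$ and $\BD_\triangle$ add the unary connectives $\circ$ and $\triangle$, respectively. A \emph{valuation} $v$ gives each variable one of the four values. Call $\phi$ \emph{true} if $t\in v(\phi)$ and \emph{false} if $f\in v(\phi)$. Then $v$ extends to all formulas as follows.
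\begin{itemize}
\item $\neg\phi$ is true iff $\phi$ is false, and false iff $\phi$ is true.
\item $\phi\wedge\psi$ is true iff both conjuncts are true, and false iff some conjunct is false.
\item $\phi\vee\psi$ is true iff some disjunct is true, and false iff both disjuncts are false.
\item $v(\circ\phi)=\true$ if $v(\phi)\in\{\true,\false\}$, and $v(\circ\phi)=\false$ otherwise.
\item $v(\triangle\phi)=\true$ if $v(\phi)\in\{\true,\both\}$, and $v(\triangle\phi)=\false$ otherwise.
\end{itemize}
We say that $v$ \emph{satisfies} $\phi$, or is a \emph{model} of $\phi$, if $t\in v(\phi)$. We write $\Gamma\models_\BD\chi$ if every valuation that satisfies all members of $\Gamma$ satisfies $\chi$.
\end{definition}

Formulas can be evaluated in polynomial time. Hence, for finite sets of formulas, satisfiability is in $\np$ and entailment is in $\conp$.

\begin{convention}
$\Prop(\phi)$ is the set of variables of $\phi$. For a set $V$ of variables, $\Lit(V)=\{p,\neg p\mid p\in V\}$, and $\overline{l}$ is the complement of the literal $l$. A formula is in \emph{negation normal form} (NNF) if it is built from such literals with $\wedge$ and $\vee$. We identify a classical \emph{assignment} to $V$ with the set of literals that it makes true. A set $S\subseteq\Lit(V)$ is \emph{consistent} if it is included in some assignment.
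\end{convention}

\section{Abduction in $\BD_\triangle$ and $\BD_\circ$}\label{sec:abduction}

We use the notions of \citet[Definitions~3--5]{BIK}.

\begin{definition}
The \emph{$\Ltri$-literals} are $l$, $\triangle l$, and $\neg\triangle l$, where $l$ is a variable or a negated variable. The \emph{atomic $\Lcirc$-literals} are $p$, $\neg p$, $\circ p$, and $\neg{\circ}p$, where $p$ is a variable.
\begin{itemize}
\item A \emph{$\BD$ abduction problem} is a triple $\langle\Gamma,\chi,\Hyp\rangle$ where $\Gamma\cup\{\chi\}\subseteq\LBD$ is finite, $\Gamma\not\models_\BD\chi$, and $\Hyp$ is a finite set of $\Ltri$-literals or of atomic $\Lcirc$-literals.
\item A \emph{term} is a conjunction of members of $\Hyp$. A term $\tau$ is a \emph{solution} if $\Gamma\cup\{\tau\}$ is satisfiable and $\Gamma,\tau\models_\BD\chi$. It is called an $\Ltri$- or $\Lcirc$-solution according to the language of $\Hyp$.
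\item A solution $\tau$ is \emph{proper} if $\tau\not\models_\BD\chi$.
\end{itemize}
\end{definition}

We identify a term with its set of conjuncts. Whether the empty term is allowed makes no difference, because it is never a solution. The inputs of our decision problems are $\BD$ abduction problems with $\Hyp$ listed explicitly. In particular, algorithms may assume that $\Gamma\not\models_\BD\chi$, and reductions must ensure it.

\section{Complexity of Solution Existence}\label{sec:existence}

\subsection{Encoding Classical Assignments}

\begin{definition}\label{def:encoding}
Let $V$ be a finite set of variables and $\phi$ an NNF formula over $V$. Take a fresh variable $a_l$ for every $l\in\Lit(V)$. Let $\phi^*$ be the $\{\wedge,\vee\}$-formula obtained from $\phi$ by replacing each literal $l$ with $a_l$. Set
\[
\Gamma_V=\{a_p\vee a_{\neg p},\ \neg a_p,\ \neg a_{\neg p}\mid p\in V\},
\qquad
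h_l=\begin{cases}
\circ a_{\overline{l}}&\text{in }\Lcirc,\\
\neg\triangle a_{\overline{l}}&\text{in }\Ltri,
\end{cases}
\]
and write $\tau_S=\bigwedge_{l\in S}h_l$ for $S\subseteq\Lit(V)$.
\end{definition}

Intuitively, $h_l$ asserts $l$ by ruling out its complement.

\begin{lemma}\label{lemma:encoding}
In both languages, the following hold for every $S\subseteq\Lit(V)$.
\begin{enumerate}
\item $\Gamma_V\cup\{\tau_S\}$ is satisfiable iff $S$ is consistent.
\item $\Gamma_V,\tau_S\models_\BD\phi^*$ iff $S\models_\CPL\phi$.
\item $\tau_S\not\models_\BD\phi^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We only need to consider valuations of the variables $a_l$. For $L\subseteq\Lit(V)$, let $v_L(a_l)=\both$ if $l\in L$, and $v_L(a_l)=\false$ otherwise. These are exactly the valuations that satisfy every $\neg a_l$. Both $\circ$ and $\neg\triangle$ map $\false$ to $\true$ and $\both$ to $\false$, so $v_L$ satisfies $h_l$ iff $\overline{l}\notin L$. Thus, the models of $\Gamma_V\cup\{\tau_S\}$ are the $v_L$ such that
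\begin{equation}\label{eq:models}
L\text{ contains $p$ or $\neg p$ for each }p\in V,\quad\text{and}\quad\overline{l}\notin L\text{ for each }l\in S.
\end{equation}
Every assignment that includes $S$ satisfies~\eqref{eq:models}. Conversely, let $L$ satisfy~\eqref{eq:models}, and pick from $L$ one literal for each variable. This gives an assignment $A\subseteq L$. It includes $S$, because it omits $\overline{l}$ for each $l\in S$. Statement~1 follows.

For Statement~2, recall that $\phi^*$ is built from variables with $\wedge$ and $\vee$. So if $v_A$ satisfies $\phi^*$ and $A\subseteq L$, then $v_L$ satisfies $\phi^*$. By the previous paragraph, $\Gamma_V,\tau_S\models_\BD\phi^*$ therefore holds iff $v_A$ satisfies $\phi^*$ for every assignment $A\supseteq S$. And $v_A$ satisfies $\phi^*$ iff $A$ makes $\phi$ classically true.

For Statement~3, note that $v_\varnothing$ satisfies every $h_l$ and gives $\phi^*$ the value $\false$.
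\end{proof}

\subsection{The Main Theorem}

We use the following fact: given a formula $\exists X\forall Y\phi$, where $\phi$ is in NNF over the disjoint sets of variables $X$ and $Y$, it is $\SigP{2}$-complete to decide whether it is true \citep{Stockmeyer,Wrathall}.

\begin{theorem}[\citealp{BIK}, Theorem~13]\label{theorem:existence}
In each of $\Ltri$ and $\Lcirc$, the existence of a solution to a given $\BD$ abduction problem is $\SigP{2}$-complete, and so is the existence of a proper solution.
\end{theorem}

\begin{proof}
For membership, guess $\tau\subseteq\Hyp$. Use an $\np$ oracle to check that $\Gamma\cup\{\tau\}$ is satisfiable, that $\Gamma,\tau\models_\BD\chi$, and, for proper solutions, that $\tau\not\models_\BD\chi$.

For hardness, take $\exists X\forall Y\phi$ as above. Conjoining a fresh existential variable to $\phi$ does not change the answer, so we may assume that $\phi$ is not a tautology. With $V=X\cup Y$, construct in polynomial time
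\[
\mathbb{P}(\phi,X)=\langle\Gamma_V,\ \phi^*,\ \{h_l\mid l\in\Lit(X)\}\rangle.
\]
Statement~2 of Lemma~\ref{lemma:encoding} with $S=\varnothing$ gives $\Gamma_V\not\models_\BD\phi^*$, so this is a $\BD$ abduction problem. By the same lemma, its solutions are the terms $\tau_S$ with $S\subseteq\Lit(X)$ consistent and $S\models_\CPL\phi$, and all of them are proper. Any such $S$ extends to an assignment to $X$ that still entails $\phi$. Hence, a (proper) solution exists iff some assignment to $X$ entails $\phi$, that is, iff $\exists X\forall Y\phi$ is true.
\end{proof}

\subsection{Comparison with Earlier Reductions}\label{ssec:comparison}

In the reduction of \citet{BIK}, the hypotheses are variables that come in pairs $r,r'$. For each pair, the theory contains $(r\wedge\neg r')\vee(\neg r\wedge r')$. The observation has the form
\[
(p\wedge\theta)\vee\bigvee_q(q\wedge\neg q),
\]
where $p$ is not a hypothesis and $q$ ranges over all variables of the theory. The argument needs every $\BD$ solution to be classically consistent with the theory. However, $r\wedge r'$ is always a proper solution:
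\begin{itemize}
\item The valuation with constant value $\both$ satisfies $r\wedge r'$ and the theory.
\item Every model of $r\wedge r'$ and the theory satisfies $\neg r$ or $\neg r'$, and hence the observation.
\item The valuation that gives $r$ and $r'$ the value $\true$, and all other variables the value $\false$, satisfies $r\wedge r'$ but not the observation.
\end{itemize}
So every such instance with at least one pair of hypotheses is solvable. More generally, whenever $\Hyp\subseteq\LBD$, the constant valuation $\both$ satisfies $\Gamma\cup\Hyp$. A solution then exists iff $\Gamma\cup\Hyp\models_\BD\chi$, which is a $\conp$ condition. Unless $\SigP{2}=\conp$, a hardness proof for arbitrary solutions must therefore use $\circ$ or $\triangle$ in its hypotheses, as ours does.

The reduction of \citet{CST} is for classical logic. Besides doubling the variables, it uses two selector variables and three further clauses for each existential variable. It also places the negated matrix in the theory with the help of a goal variable, and it adds to the observation a disjunct for each doubled variable. Definition~\ref{def:encoding} needs none of these additions, because the renamed matrix is itself the observation.

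\section{Complexity of the Remaining Tasks}\label{sec:other}

We now obtain the other $\BD$ entries of Table~2 of \citet{BIK}. They are collected in Table~\ref{tab:results}.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Task&Solutions&$\Ltri$&$\Lcirc$\\\midrule
Existence&all, proper&$\SigP{2}$&$\SigP{2}$\\[.2em]
Recognition&all, proper&$\conp$&$\DP$\\
&$\models_\BD$-minimal&$\DP$&$\DP$\\
&theory-minimal&in $\PiP{2}$&in $\PiP{2}$\\[.2em]
Relevance / necessity&all, proper, $\models_\BD$-minimal&$\SigP{2}$ / $\PiP{2}$&$\SigP{2}$ / $\PiP{2}$\\
&theory-minimal&in $\SigP{3}$ / in $\PiP{3}$&in $\SigP{3}$ / in $\PiP{3}$\\
\bottomrule
\end{tabular}
\caption{The bounds of Theorems~\ref{theorem:existence}--\ref{theorem:relevance}. Entries without `in' assert completeness.}
\label{tab:results}
\end{table}

\begin{definition}
A proper solution $\tau$ is \emph{$\models_\BD$-minimal} if no proper solution $\sigma$ has $\tau\models_\BD\sigma$ and $\sigma\not\models_\BD\tau$. It is \emph{theory-minimal} if no proper solution $\sigma$ has $\Gamma,\tau\models_\BD\sigma$ and $\Gamma,\sigma\not\models_\BD\tau$. A hypothesis is \emph{relevant} for a class of solutions if it occurs in some member of the class, and \emph{necessary} if it occurs in all of them.
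\end{definition}

An \emph{implicant} of $\phi$ is a consistent set of literals that classically entails $\phi$. It is \emph{prime} if no proper subset of it is an implicant. Below, $\mathbb{P}(\phi,X)$ is formed with $V=X\cup\Prop(\phi)$.

\begin{lemma}\label{lemma:prime}
Let $\phi$ be an NNF formula that is not a tautology, and let $S\subseteq\Lit(X)$. Then $\tau_S$ is a (proper) solution of $\mathbb{P}(\phi,X)$ iff $S$ is an implicant of $\phi$. It is a $\models_\BD$-minimal solution iff $S$ is a prime implicant of $\phi$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lemma:encoding}. For the second, it is enough to show that $\tau_S\models_\BD\tau_R$ iff $R\subseteq S$. If $R\subseteq S$, the entailment is trivial. If $l\in R\setminus S$, then $v_{\{\overline{l}\}}$ satisfies $\tau_S$ but not $h_l$.
\end{proof}

\subsection{Solution Recognition}

The next theorem is proved in the appendix.

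\begin{theorem}\label{theorem:recognition}
Given a $\BD$ abduction problem and a term $\tau$, deciding whether $\tau$ is
\begin{enumerate}
\item a (proper) solution is $\conp$-complete in $\Ltri$ and $\DP$-complete in $\Lcirc$;
\item a $\models_\BD$-minimal solution is $\DP$-complete in both languages;
\item a theory-minimal solution is in $\PiP{2}$ in both languages.
\end{enumerate}
\end{theorem}

\subsection{Relevance and Necessity of Hypotheses}

\begin{theorem}\label{theorem:relevance}
In both languages, relevance is $\SigP{2}$-complete and necessity is $\PiP{2}$-complete for arbitrary, proper, and $\models_\BD$-minimal solutions. For theory-minimal solutions, these problems are in $\SigP{3}$ and $\PiP{3}$, respectively.
\end{theorem}

\begin{proof}
To verify that $h$ is relevant, or that it is not necessary, guess a term that contains or omits $h$, and check it with an oracle for the appropriate problem in Theorem~\ref{theorem:recognition}. This gives all the upper bounds.

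For hardness, let $\Psi=\exists X\forall Y\psi$ with $\psi$ in NNF, and take fresh variables $z$ and $u$. We use Lemma~\ref{lemma:prime} and the fact that every implicant includes a prime one.

Every implicant of $z\wedge\psi$ contains $z$, and there is one over $X\cup\{z\}$ iff $\Psi$ is true. So, for each of the three classes, $h_z$ is relevant in $\mathbb{P}(z\wedge\psi,X\cup\{z\})$ iff $\Psi$ is true.

Next, let $\phi=u\vee(z\wedge\psi)$. If an implicant $S$ of $\phi$ over $X\cup\{z,u\}$ omits $u$, then $S\cup\{\neg u\}$ is consistent and entails $\psi$, so $\Psi$ is true. Conversely, an assignment to $X$ that witnesses $\Psi$, together with $z$, is an implicant of $\phi$ that omits $u$. So $h_u$ is necessary in $\mathbb{P}(\phi,X\cup\{z,u\})$ iff $\Psi$ is false.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The proof of Theorem~\ref{theorem:existence} rests on two observations. First, once the theory asserts $\neg a$, the hypotheses $\circ a$ and $\neg\triangle a$ say the same thing, so the two languages need no separate treatment. Second, an observation built from variables with $\wedge$ and $\vee$ only has to be checked on the minimal models, and these correspond to classical assignments. As a by-product, hardness holds already for such observations and for theories that are disjoint copies of $\{a\vee b,\neg a,\neg b\}$.

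For theory-minimal solutions, we have proved only the upper bounds of \citet{BIK}. Their question about matching lower bounds is not addressed here.

\appendix
\section{Proof of Theorem~\ref{theorem:recognition}}

Recall that $\DP$ consists of the intersections of an $\np$ language with a $\conp$ language. Given two formulas, it is $\DP$-complete to decide whether the first is classically unsatisfiable and the second is satisfiable \citep{PY}. By negating one or both formulas, the same holds for `$\alpha$ is a tautology and $\beta$ is satisfiable' and for `$\alpha$ is a tautology and $\beta$ is not'. Below, $\alpha$ and $\beta$ are in NNF, and $z$ and $u$ are fresh.

\subsection{Arbitrary and Proper Solutions}

\paragraph{Membership}
Satisfiability of $\Gamma\cup\{\tau\}$ and properness are $\np$ conditions, and $\Gamma,\tau\models_\BD\chi$ is a $\conp$ condition. This gives membership in $\DP$.

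In $\Ltri$, the two $\np$ conditions can be decided in polynomial time, which gives membership in $\conp$. Indeed, each $\Ltri$-literal requires one of $t,f$ to be present in, or absent from, the value of one variable. If two requirements of $\tau$ conflict, reject. Otherwise, $\tau$ has a least model $v_0$ and a greatest model $v_1$ under pointwise inclusion, and both can be read off from $\tau$. The connectives $\neg$, $\wedge$, and $\vee$ are monotone under inclusion of values. Hence, $\Gamma\cup\{\tau\}$ is satisfiable iff $v_1$ satisfies $\Gamma$, and $\tau\models_\BD\chi$ iff $v_0$ satisfies $\chi$.

\paragraph{Hardness}
By Lemma~\ref{lemma:prime}, $h_z$ is a (proper) solution of $\mathbb{P}(z\wedge\alpha,\{z\})$ iff $\alpha$ is a tautology. This gives $\conp$-hardness.

In $\Lcirc$, add $\beta$ to the theory of this problem. For every $y\in\Prop(\beta)$, add $\circ y$ to the hypotheses and to the term $h_z$. The additions contain none of the variables $a_l$. Since $\beta$ is satisfied when all its variables have the value $\both$, the theory still does not entail the observation. The added formulas are jointly satisfiable iff $\beta$ is classically satisfiable. Thus, the enlarged term is a (proper) solution iff $\alpha$ is a tautology and $\beta$ is satisfiable.

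\subsection{$\models_\BD$-Minimal Solutions}

\paragraph{Membership}
Being a proper solution is a $\DP$ condition, so it is enough to show that minimality of a proper solution $\tau$ is an $\np$ condition. Each literal constrains a single variable, so the hypotheses entailed by $\tau$ can be found in polynomial time.

Consider the linearly many pairs $(p,c)$ such that giving the variable $p$ the value $c$ violates a literal of $\tau$. Let $\sigma_{p,c}$ consist of all hypotheses entailed by $\tau$, except those on $p$ that the value $c$ violates. Then $\tau\models_\BD\sigma_{p,c}$. Also $\sigma_{p,c}\not\models_\BD\tau$, as we see by changing the value of $p$ to $c$ in a model of $\tau$. Conversely, let $\sigma$ be a term with $\tau\models_\BD\sigma$ and $\sigma\not\models_\BD\tau$. Some model $v$ of $\sigma$ violates a literal of $\tau$, say on the variable $p$, and then $\sigma\subseteq\sigma_{p,v(p)}$.

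Every term entailed by the proper solution $\tau$ is consistent with $\Gamma$ and does not entail $\chi$. Hence, $\tau$ is $\models_\BD$-minimal iff $\Gamma,\sigma_{p,c}\not\models_\BD\chi$ for all the pairs $(p,c)$. This is an $\np$ condition.

\paragraph{Hardness}
Let $\phi=z\wedge\alpha\wedge(u\vee\beta)$. Every implicant of $\phi$ contains $z$. The set $\{z,u\}$ is an implicant iff $\alpha$ is a tautology, and $\{z\}$ is one iff both $\alpha$ and $\beta$ are tautologies. By Lemma~\ref{lemma:prime}, $h_z\wedge h_u$ is a $\models_\BD$-minimal solution of $\mathbb{P}(\phi,\{z,u\})$ iff $\alpha$ is a tautology and $\beta$ is not.

\subsection{Theory-Minimal Solutions}

A term $\tau$ fails to be a theory-minimal solution iff it is not a proper solution, or some proper solution $\sigma$ has $\Gamma,\tau\models_\BD\sigma$ and $\Gamma,\sigma\not\models_\BD\tau$. After guessing $\sigma$, we can check this with an $\np$ oracle. Hence, recognition is in $\PiP{2}$.\qed

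\end{document}
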